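# Worst-Case Convergence Time of Improved Trial and Error Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If an interdependent game has an action profile giving every agent the maximal utility, the ITEL algorithm of Taupin, Leturc and Le Martret converges almost surely to such a profile. We study how long this takes, in the worst case over games and initial states. With $n$ agents and $K$ actions each, blind search meets such a profile within $K^n$ rounds on average. We show that ITEL can need $K^{(1/2-o(1))n^2}$ rounds under every non-increasing perturbation schedule bounded by $1/2$, when discontent agents accept the maximal utility with a fixed probability.

A similar obstacle applies far beyond ITEL. Consider all time-homogeneous payoff-based rules with $K^{o(n)}$ states per agent, under which a lone agent stops on its best action within $K^{\lambda n}$ rounds, where $0<\lambda\le1$. Their best worst-case convergence time is $K^{((1-\lambda)^2/2+o(1))n^2}$. If a lone agent stops within a bounded time, $2^{\Omega(n^2)}$ rounds are needed even with unlimited memory. Finally, adding one mood to ITEL preserves its stochastically stable states in games without such a profile, and gives convergence time $K^{O(n)}$ in games with one, for a suitable exponentially small perturbation.

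## 1 Introduction

Suppose that several agents repeat a game, each observing only its own action and utility. Trial and Error Learning [2, 3] and the related algorithm of [4] let them spend most of their time at efficient outcomes. Taupin, Leturc and Le Martret [1] introduced variants, called ITEL, IODL and RITEL, in which an agent that is content with the maximal utility no longer explores. For ITEL and IODL this yields almost sure convergence whenever all agents can be given that utility together. We ask how fast this convergence is, and how much faster any other rule could make it.

Hitting times of the original algorithms are approximated in [5] for a channel allocation model. For a related constraint satisfaction algorithm, [6] proves an upper bound whose exponent is quadratic in $n$. The classical lower bounds for uncoupled dynamics [7, 8] are exponential in $n$. They cover all uncoupled procedures, but they rest on communication complexity and so cannot exceed the size of the game. Doubly exponential bounds are known for one particular family, follow the regularized leader [9].

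Our lower bounds are superpolynomial in the size of the game. The general ones assume only limits on the memory of a rule and on the time it takes to solve a trivial problem. To our knowledge, no such bounds were known for payoff-based learning in interdependent games.

### 1.1 Problem Setup

The agents form the set $I=\{1,\dots,n\}$ and choose actions in $\{0,\dots,K-1\}$, with $n,K\ge2$. At the profile $\mathbf a$, agent $i$ receives $U_i(\mathbf a)\in[0,1]$. A profile is *optimal* if all utilities equal $1$. The constant profiles are written $\mathbf 0$ and $\mathbf 1$. For $J\subset I$, a *$J$-face* is a set of profiles obtained by fixing the actions outside $J$ and leaving those in $J$ free.

**Definition 1.1 (Interdependence [2]).** A game is *interdependent* if, for every $\emptyset\ne J\subsetneq I$ and every $J$-face, some agent $i\notin J$ has a non-constant utility on that face.

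Rounds are numbered from $1$. Let $H$ be the first round in which an optimal profile is played, and $T\ge H$ the first round from which one optimal profile is played forever. We prove lower bounds for $H$ and upper bounds for $T$. The letter $C$ denotes absolute constants, and asymptotic notation refers to $n\to\infty$.

### 1.2 Paper Outline and Contributions

Section 2 defines the settling time of a rule and constructs the hard games. In these games, every agent but the first has a comfortable action that it must abandon for the optimum to be reached. It is disturbed there only when its predecessors jointly play a password.

Section 3 treats general time-homogeneous rules. Theorem 3.2 determines the best convergence time of $m$-state rules as a function of their settling time, up to a factor $(nKm)^{O(n)}$. Theorem 3.3 gives a bound without any restriction on memory. The union bound over memory states is the time-space method of Borodin and Cook [10]. Comparing an agent with its solitary execution is also a known device, used for beeping networks in [11].

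Section 4 treats the algorithms of [1]. A very small perturbation makes them settle slowly, so that Section 3 no longer applies. Theorem 4.1 shows that this does not help them. Proposition 4.2 shows that a suitably tuned IODL attains the optimal exponent among quickly settling rules with few states. Our upper bounds quantify the contagion argument of [1, 2, 6].

Section 5 modifies ITEL so that it does benefit from a small perturbation. The longer proofs are deferred to the appendices.

## 2 Theoretical Framework

### 2.1 Rules and Settling Time

A *rule* gives each agent a set of states. In every round the agent draws a fresh private random *seed*. It computes its action from its state and seed, then its next state from its state, seed and utility. These two maps may depend on $i$, $n$ and $K$. They do not depend on the round, except for the schedules of Section 4.

A rule *has $m$ states* if each agent has a nonempty set of at most $m$ states that it never leaves while its utilities lie in $\{0,\frac12,1\}$. Thus ITEL has $12K$ states.

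In the *solo game*, an agent receives $1$ for action $0$ and receives $0$ otherwise. A state is *at rest* if an agent started there in the solo game almost surely plays $0$ forever.

**Definition 2.1 (Settling).** Let $L\ge1$ be an integer. Let any agent play $L$ rounds of the solo game from any state.

- The rule *settles in $L$ rounds* if the agent is then at rest with probability at least $\frac12$.
- The rule is *$(L,\eta)$-responsive* if the next action of the agent is nonzero with probability at most $\eta$.

A rule that settles in $L$ rounds is $(kL,2^{-k})$-responsive for every integer $k\ge1$. Settling can also be deduced from good behavior in the easiest $n$-agent games.

**Lemma 2.2.** *Let $4L\le K^{n-1}-1$. Consider the interdependent games in which $0$ is strictly dominant for everyone and $\mathbf 0$ is optimal. Suppose that in each of them, from any state, all agents are at rest after $L$ rounds with probability at least $\frac34$. Then the rule settles in $L$ rounds.*

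*Proof.* Fix $j$ and draw a uniform nonzero profile $v$ of the other agents. Give $j$ its solo utility, except that against $v$ it receives $\frac23$ for action $0$ and $\frac13$ otherwise. Give each $i\ne j$ the amount $\frac23$ if $a_i=0$, plus $\frac13$ if $a_{-i}$ has an even number of nonzero entries. This game is of the stated kind.

The process without the exception at $v$ is independent of $v$, so it meets $v$ within $L$ rounds with probability at most $\frac14$. Outside this event, $j$ plays the solo game. ∎

### 2.2 Password Games

For $2\le j\le n$, choose a *password* $w_j\in\{0,\dots,K-1\}^{j-1}$. Let $b_j(\mathbf a)=1$ if $(a_1,\dots,a_{j-1})=w_j$, in which case we say that $w_j$ is *played*, and let $b_j(\mathbf a)=0$ otherwise. Let $p(\mathbf a)\in\{0,1\}$ be the parity of the number of nonzero actions. Table 1 defines two versions of auxiliary utilities $V$.

| Version | $V_1$ | $V_j$ when $j\ge2$, $a_j=0$ | $V_j$ when $j\ge2$, $a_j\ne0$ |
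|---|---|---|---|
| Plain | $p/2$ | $1-b_j$ | $b_j/2$ |
| Sensitive | $p/2$ | $1-b_j$ | $p/2$ |

*Table 1: Auxiliary Utilities.*

The *password game* has $U=V$, except that $U_i(\mathbf 1)=1$ for all $i$. In the plain version, $V_j$ is the solo utility whenever $w_j$ is not played.

**Lemma 2.3.** *Every password game is interdependent, and $\mathbf 1$ is its only optimal profile.*

*Proof.* Agent $1$ receives $1$ only at $\mathbf 1$. Take a $J$-face and let $i=\min(I\setminus J)$. If the face contains $\mathbf 1$, then $a_i=1$ on it, so $U_i\le\frac12$ at its other points.

Otherwise, $U_i$ is an injective function of $p$ or of $b_i$ on the face. The parity $p$ takes both values since $J\ne\emptyset$. For $i\ge2$, so does $b_i$, since $J\supset\{1,\dots,i-1\}$. ∎

An *auxiliary run* is a run with utilities $V$. With the same seeds and initial state, it plays the same profiles as the true run up to and including round $H$. Unless stated otherwise, the passwords are independent and uniform.

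**Lemma 2.4.** *Fix the starting round, starting state and seeds of an auxiliary run, an integer $Q\ge1$, and a set $S\subset\{2,\dots,n\}$. The probability that each $w_j$ with $j\in S$ is played in one of the first $Q$ distinct profiles of the run is at most $\prod_{j\in S}QK^{1-j}$.*

*Proof.* Fix the passwords outside $S$. On the event considered, let $k_j\le Q$ be the rank of the first distinct profile that plays $w_j$.

These ranks determine $(w_j)_{j\in S}$, because they allow the run to be simulated. Indeed, $V(\mathbf a)$ depends only on $\mathbf a$ and the bits $b_j(\mathbf a)$. The bit $b_j$ is $0$ until the profile of rank $k_j$ appears. That profile reveals $w_j$, from which the later bits are computed. Hence at most $Q^{|S|}$ values of $(w_j)_{j\in S}$ realize the event. ∎

We shall also use two elementary facts. First,

$$\mathbb P(H\le N)\le N/B\ \text{ for all integers }N\ge0\quad\Longrightarrow\quad \mathbb E H\ge\sum_{N\ge0}(1-N/B)_+\ge B/2.\tag{1}$$

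Second, suppose that from every state an attempt of expected duration at most $d$ achieves convergence with probability at least $s$. Repeating it gives

$$\mathbb ET\le1+d/s.\tag{2}$$

## 3 General Rules – The Optimal Trade-Off

Define

$$\Phi(L,\eta)=\prod_{j=1}^{n-1}\max\Big\{1,\frac1{\eta+LK^{-j}}\Big\},\qquad \Phi(L)=\Phi(L,0).$$

For $0\le\lambda\le1$ we have $\log_K\Phi(K^{\lambda n})=\frac12(1-\lambda)^2n^2+O(n)$.

### 3.1 Lower Bound

Each password is easy to find compared with the bound below. However, disturbed agents soon return to action $0$, so the passwords must all be played within a short time of each other. The agents have too little memory to store them.

**Theorem 3.1.** *For every time-homogeneous $(L,\eta)$-responsive rule with $m$ states, there are a plain password game and an initial state such that*

$$\mathbb EH\ge\frac{\Phi(L,\eta)}{2m^n}.$$

*Proof.* Restrict each agent to its $m$ states. Produce the initial state by letting every agent play the solo game in rounds $1-L,\dots,0$.

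Fix $t\ge1$ and a joint state $z$. Restart the agents from $z$ at round $t-L$ with the same seeds, using solo utilities up to round $0$ and $V$ afterwards. Let $E_{t,z}$ be the event that this run plays $\mathbf 1$ in round $t$. Then $\{H=t\}\subset\bigcup_zE_{t,z}$.

For $j\ge2$, consider agent $j$ playing only the solo game from $z_j$ at round $t-L$, with the same seeds. Let $B_j$ be the event that its action in round $t$ is nonzero. These events are independent, do not depend on the passwords, and have probability at most $\eta$.

If $E_{t,z}$ holds and $B_j$ fails, then $w_j$ is played in one of the rounds $\max(1,t-L),\dots,t-1$. Condition on the seeds and apply Lemma 2.4 with $Q=L$ and

$$S=\{j\ge2:\ B_j\text{ fails and }L<K^{j-1}\}.$$

Averaging over the seeds gives

$$\mathbb P(E_{t,z})\le\prod_{j=2}^n\Big(\mathbb P(B_j)+\mathbb P(B_j^c)\min\{1,LK^{1-j}\}\Big)\le\frac1{\Phi(L,\eta)}.$$

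Thus $\mathbb P(H\le N)\le Nm^n/\Phi(L,\eta)$. By (1), the claimed bound holds on average over the passwords and the initial state, hence for some choice of them. ∎

Agents need not stop exploring completely for this to apply. If $L,m=K^{o(n)}$ and $\eta\le K^{-\mu n}$ for a fixed $\mu>0$, the bound is already $K^{\Omega(n^2)}$.

### 3.2 A Matching Rule

The *relay rule* is given in Table 2. Each agent has a private bell that rings independently in every round with probability $\theta$. The pending mood resembles the refractory state of excitable media [12]. The rule has $2K+1$ states.

| State | Action | Update |
|---|---|---|
| Content with $\bar a$ | $\bar a$ | become discontent if $u<1$ |
| Discontent | uniform $a$ | become pending with $a$ if the bell rings |
| Pending with $\bar a$ | $\bar a$ | become content with $\bar a$ if the bell rings |

*Table 2: Relay Policies. In all other cases the state is unchanged.*

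The *worst-case time* of a rule is the supremum of $\mathbb ET$ over initial states and interdependent games with an optimal profile. Let $T^\star(L,m)$ be its infimum over time-homogeneous rules with $m$ states that settle in $L$ rounds.

**Theorem 3.2 (Optimal trade-off).** *If $L\ge8nK$ and $m\ge2K+1$, then*

$$(2nKm)^{-n}\,\Phi(L)\ \le\ T^\star(L,m)\ \le\ (nK)^{Cn}\,\Phi(L).$$

*If moreover $m=K^{o(n)}$ and $L=K^{(\lambda+o(1))n}$ with $0\le\lambda\le1$, then*

$$T^\star(L,m)=K^{\left(\frac{(1-\lambda)^2}2+o(1)\right)n^2}.$$

The proof is in Appendix A. In this class of rules, a worst-case time polynomial in $K^n$ therefore requires a settling time of $K^{(1-o(1))n}$. By Lemma 2.2, the agents must then be that slow to come to rest even in some games with dominant actions.

### 3.3 Unlimited Memory

Memory could be used to store the passwords. A second obstacle remains if only one password can be played at a time.

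**Theorem 3.3.** *Consider the plain password game with $w_j=(1,\dots,1,0)$ for all $j$. For any rule with arbitrary state sets that settles in $L$ rounds, started with all agents at rest,*

$$\mathbb EH\ge(4nL)^{-n}\,2^{(n-1)(n-2)/(2L)}.$$

*Proof.* Suppose $H=t$. Every agent $j\ge2$ has left rest, so $w_j$ was played before round $t$. Let $s_j$ be the last such round and $d_j=t-1-s_j$. No profile plays two of these passwords, so the $d_j$ are distinct.

Fix their values. Let $B_j$ be the event that $j$, continuing in the solo game from its actual state after round $s_j$, is not at rest $d_j$ rounds later. All the $B_j$ must occur.

The event $B_j$ depends only on the seeds up to round $s_j$ and on the later seeds of $j$. Take the agent $j$ with the largest $s_j$, and condition on all seeds except its own after $s_j$. The other events are then determined, and $B_j$ has probability at most $2^{-\lfloor d_j/L\rfloor}$. By induction,

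$$\mathbb P\Big(\bigcap_jB_j\Big)\le\prod_j2^{1-d_j/L}.$$

The $k$-th smallest $d_j$ is at least $k-1$. Summing over their values and using $1-2^{-1/L}\ge1/(2L)$ gives

$$\mathbb P(H=t)\le2^{n-1}(n-1)!\,(2L)^{n-1}\,2^{-(n-1)(n-2)/(2L)}.$$

Conclude with (1). ∎

In particular, if all agents use one rule that is independent of $n$ and settles in finitely many rounds, they need $2^{\Omega(n^2)}$ rounds in an explicit game.

## 4 Dynamic Perturbation – ITEL, IODL and RITEL

### 4.1 Definition of the Algorithms

In ITEL [1], an agent has a mood, a benchmark action $\bar a$ and a benchmark utility $\bar u$. To *accept* is to become content with the current action and utility as benchmarks. The parameters are $\epsilon,c_F\in(0,1)$ and two functions $F,G$.

A discontent agent plays uniformly and accepts the utility $u$ with probability $\min\{\epsilon^{F(u)},c_F\}$. Otherwise it *rejects* and stays discontent.

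A content agent with $\bar u<1$ *explores* with probability $\epsilon$, by playing a uniform action other than $\bar a$. If it then receives $u>\bar u$, it accepts with probability $\epsilon^{G(\bar u,u)}$. Otherwise its state is unchanged. Every other agent plays $\bar a$ and follows Table 3.

| Mood | $u>\bar u$ | $u=\bar u$ | $u<\bar u$ |
|---|---|---|---|
| Content (ITEL) | hopeful | content | watchful |
| Hopeful (ITEL) | accept | content | watchful |
| Watchful (ITEL) | hopeful | content | discontent |
| Content (IODL) | accept | content | discontent |

*Table 3: Updates without Exploration.*

We use the acceptance probability $\min\{\epsilon^{F(u)},c_F\}$ for IODL too. In a given game this agrees with [1, Table 2] once $\epsilon$ is small. From now on we assume the following condition from [1] for all the algorithms.

**Condition C1.** $F$ is non-increasing, $0\le F\le F_0/n$ and $0\le G<G_0$, where $F_0+G_0\le1$.

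### 4.2 Theoretical Analysis

**Theorem 4.1 (ITEL lower bound).** *Run ITEL or IODL with a non-increasing schedule $\epsilon_t\in(0,\frac12]$, and let $0<c\le\min\{c_F,\,1-c_F,\,\epsilon_t^{F(1)}\}$ for all $t$. There is a sensitive password game in which, from the all-discontent state,*

$$\mathbb EH\ge K^{n(n-1)/2}\Big(\frac c{nK}\Big)^{Cn}.$$

*In particular, if $F(1)=0$ and $c_F$ is fixed, the bound is $K^{(1/2-o(1))n^2}$, uniformly over all such schedules.*

The proof is in Appendix B. The choice $F(1)=0$ is the one suggested in [1].

For $F(1)>0$, fixed $c_F$ and a constant schedule $\epsilon\le\frac12$, the theorem gives $\epsilon^CK^{(1/2-o(1))n^2}$. Also, from a non-optimal all-content state with correct benchmark utilities, the first exploration takes at least $1/(n\epsilon)$ rounds on average. The worst-case time is therefore still $K^{\Omega(n^2)}$, however $\epsilon$ depends on $n$.

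The theorem covers RITEL with bin width $\delta\le\frac16$ as well. Password games are then $3\delta$-interdependent, and $0,\frac12,1$ lie in pairwise non-adjacent bins. Each period of RITEL is thus a round of ITEL.

**Proposition 4.2.** *Let $\nu=1$ for IODL and $\nu=2$ for ITEL. With constant $\epsilon$, the worst-case time is at most*

$$K^{\nu n(n-1)/2}\;\epsilon^{-3}\,(K/c_F)^{Cn}\,\big((1-\epsilon)(1-c_F)\big)^{-Cn^2}.$$

*If $\epsilon\le\frac12$, both algorithms settle in $O(K\epsilon^{-2}+K/c_F)$ rounds.*

The proof is in Appendix C. With $\epsilon=c_F=1/n$, IODL settles in $O(n^2K)$ rounds and has worst-case time at most $K^{n(n-1)/2}(nK)^{O(n)}$. By Theorem 3.2, no time-homogeneous rule whose settling time and number of states are polynomial in $nK$ improves on this by more than a factor $(nK)^{O(n)}$.

With $F=G=0$ and fixed $\epsilon\le\frac12$, $c_F$ and $K$, the proposition also shows that the order $n^2$ in Theorem 3.3 is best possible.

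## 5 Patient Agents – PITEL

### 5.1 Definition of PITEL

In ITEL with $F(1)=0$, a small $\epsilon$ makes agents slow to start searching, but they remain quick to stop. Patient ITEL (PITEL) slows down the second step as well. Fix $0<\kappa<G_0$, and let each bell ring with probability $\theta=\epsilon^\kappa$. Content, hopeful and watchful agents behave as in ITEL. The others follow Table 4.

| Mood | Action | Update if the bell rings |
|---|---|---|
| Discontent | uniform $a$ | become pending with $\bar a=a$ |
| Pending | $\bar a$ | accept with probability $\min\{\epsilon^{F(u)},c_F\}$, else reject and become discontent |

*Table 4: PITEL Policies. Without a ring the state is unchanged.*

### 5.2 Theoretical Analysis of PITEL

A state is *stochastically stable* if its stationary probability does not vanish as $\epsilon\to0$.

**Theorem 5.1 (PITEL convergence).** *Assume that the game is interdependent and that Condition C1 holds.*

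1. *If there is no optimal profile, PITEL and ITEL have the same stochastically stable states.*
2. *If there is an optimal profile and $\epsilon^\kappa\le(16nK^{2n})^{-1}$, then from every state*
$$\mathbb ET\le\epsilon^{-3}\Big(\frac K{c_F(1-c_F)}\Big)^{Cn}.$$

The proof is in Appendix D. For fixed $\kappa$ and $c_F$, the largest permitted $\epsilon$ gives worst-case time $K^{O(n)}$. With the same parameters and $F(1)=0$, ITEL needs $K^{(1/2-o(1))n^2}$.

## 6 Conclusion

Among time-homogeneous rules with $K^{o(n)}$ states, the almost sure convergence of [1] can be made polynomial in the size of the game only by making agents exponentially slow to settle. Theorem 3.2 gives the exponent for every intermediate settling time.

Our hard games use ties, so the lower bounds do not address generic games with exactly observed utilities. We also leave open the exact coefficient of $n^2$ for ITEL, which lies between $\frac12$ and $1$ when $\epsilon=c_F=1/n$, and the full trade-off for rules with exponentially many states.

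## References

[1] J. Taupin, X. Leturc and C. J. Le Martret. Improved trial and error learning for random games. arXiv:2509.18955, 2025.

[2] H. P. Young. Learning by trial and error. *Games and Economic Behavior* 65, 2009.

[3] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior* 75, 2012.

[4] J. R. Marden, H. P. Young and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52, 2014.

[5] J. Gaveau, C. J. Le Martret and M. Assaad. Performance analysis of trial and error algorithms. arXiv:1711.01788, 2017.

[6] K. R. Duffy, C. Bordenave and D. J. Leith. Decentralized constraint satisfaction. arXiv:1103.3240, 2011.

[7] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior* 69, 2010.

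[8] Y. Babichenko. How long to Pareto efficiency? *International Journal of Game Theory* 43, 2014.

[9] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

[10] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing* 11, 1982.

[11] S. Gilbert and C. Newport. The computational power of beeps. arXiv:1508.03859, 2015.

[12] J. M. Greenberg and S. P. Hastings. Spatial patterns for discrete models of diffusion in excitable media. *SIAM Journal on Applied Mathematics* 34, 1978.

[13] H. P. Young. The evolution of conventions. *Econometrica* 61, 1993.

## A Proof of the Optimal Trade-Off

### A.1 Lower Bound

A rule that settles in $L$ rounds is $(nKL,K^{-n})$-responsive, since $2^{-nK}\le K^{-n}$. For $j<n$ we have $K^{-n}+nKL\,K^{-j}\le2nK\cdot LK^{-j}$. Hence

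$$\Phi(nKL,K^{-n})\ge(2nK)^{1-n}\Phi(L),$$

and Theorem 3.1 gives the claim.

### A.2 Upper Bound

Let $h=\min\{\lfloor L/(8nK)\rfloor,K^n\}$ and $\ell=nh$. Run the relay rule with $\theta=1/\ell$.

In the solo game, a cycle through the three moods takes at most $2\ell+1$ rounds on average and ends at rest with probability $1/K$. The mean time to rest is at most $(K+1)(2\ell+1)\le4K\ell$. By Markov's inequality, the rule settles in $8K\ell\le L$ rounds.

Now take an interdependent game with an optimal profile $\mathbf a^\star$. Over $\ell$ rounds, a bell stays silent with probability at least $\frac14$, and rings exactly once with probability at least $\frac14$. An attempt consists of three phases of $\ell$ rounds.

**Phase 1.** With probability at least $4^{-n}$, the bells of the initially pending agents ring once and the others stay silent. Afterwards nobody is pending.

**Phase 2.** With probability at least $4^{-n}$ all bells stay silent. Condition on this event, under which the set $J$ of discontent agents can only grow. Split the phase into $n$ blocks of $h$ rounds. After the first block, either the process has converged or $J\ne\emptyset$.

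While $|J|=j$ with $1\le j<n$, play is uniform on a $J$-face. By interdependence, some point of this face gives an agent outside $J$ a utility below $1$. So $J$ grows during a block with probability at least

$$1-(1-K^{-j})^h\ge\tfrac12\min\{1,hK^{-j}\}.$$

Apply this in block $j+1$ if $|J|=j$ at its start. Nothing is required of that block if $|J|>j$. The phase ends in convergence or with $J=I$ with conditional probability at least $2^{-n}/\Phi(h)$.

**Phase 3.** If $J=I$, then with probability at least $(4K)^{-n}$ each bell rings once, in a round where its agent $i$ plays $a_i^\star$. All agents are then pending with $\mathbf a^\star$, which is played forever.

By (2), $\mathbb ET\le1+3nh(128K)^n\Phi(h)$. Since $h\le K^n$ and $\Phi(h)\le(16nK)^n\Phi(L)$, Theorem 3.2 follows. ∎

## B Proof of the ITEL Lower Bound

When $\epsilon_t$ is small, an agent may keep a nonzero action for very long. We show that few *distinct* profiles are played in the meantime, which is all that Lemma 2.4 requires.

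We study auxiliary runs of the sensitive game. Here "at rest" means content with benchmarks $(0,1)$. An agent $j\ge2$ leaves this state only when $w_j$ is played.

A joint state is *admissible* if all benchmark utilities lie in $\{0,\frac12,1\}$, and every non-discontent agent $j\ge2$ with $\bar a_j\ne0$ is in one of these situations:

- content with $\bar u_j\in\{0,\frac12\}$;
- hopeful with $\bar u_j=0$;
- watchful with $\bar u_j=\frac12$.

There are at most $(12K)^n$ admissible states. Auxiliary runs preserve admissibility for all passwords.

A round is *agitated* if some agent is discontent at its start. Agent $j\ge2$ is *served* in a round if it is at rest at the start or end of that round, or if $w_j$ is played in it.

### B.1 Returning to Rest

**Lemma B.1.** *Fix the passwords, an admissible state at the start of round $t$, and $j\ge2$.*

1. *Agent $j$ is served in round $t$ or $t+1$ with probability at least $c\,\epsilon_{t+1}^2/K$.*
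2. *If round $t$ is agitated, $j$ is served within five rounds with probability at least $q=c^5/(16K^5)$.*

*Proof.* If $j$ is discontent, it is served at once with probability at least $c/K$, by playing $0$ and accepting the utility $1$ if it receives it.

If $j$ is not discontent and $\bar a_j=0$, it avoids exploring for two rounds with probability at least $\frac14$. Then either $w_j$ is played, or $j$ receives $1$ twice and is at rest. Both claims hold in these two cases, so assume that $j$ is not discontent and $\bar a_j\ne0$.

**(1).** If $j$ is content, it explores action $0$ with probability at least $\epsilon_t/K$. Unless $w_j$ is played, it receives $1>\bar u_j$ and accepts with probability at least $\epsilon_t$. If $j$ is hopeful or watchful, admissibility makes it content or discontent after one round, and the previous cases apply in round $t+1$.

**(2).** Let $i\ne j$ be discontent. Whatever the others play, the action of $i$ produces a prescribed parity with probability at least $1/K$. Require that $i$ rejects, that $j$ does not explore, and that the successive parities are $1,1,0,0$, stopping as soon as $j$ is discontent. This has probability at least $(c/2K)^4$.

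By Table 3, the utilities $\frac12,\frac12,0,0$ make $j$ discontent in both algorithms. It is then served in the next round with probability at least $c/K$. ∎

Set $R=5\lceil n^2K/q\rceil$. Cut a run into consecutive *epochs*. An epoch ends as soon as it contains $R$ agitated rounds, or the sum of $\epsilon_t^2$ over its rounds reaches $R$. If neither happens, it is infinite.

**Lemma B.2.** *From any admissible state and starting round, the probability that the first epoch ends without a given agent $j\ge2$ being served is at most $2K^{-n^2}$.*

*Proof.* Start a trial of five rounds at the first agitated round, and each later trial at the first agitated round after the previous trial. The first $R/5$ trials are complete by the end of the $R$-th agitated round. By Lemma B.1(2), the probability that they all occur and fail is at most $(1-q)^{R/5}\le e^{-n^2K}$.

Next consider the shortest initial interval on which $\sum\epsilon_t^2\ge R$, if one exists. Split it into consecutive pairs of rounds, with at most one round left over. Since the schedule is non-increasing, the second rounds of the pairs contribute at least $(R-1)/2$ to the sum. By Lemma B.1(1), agent $j$ is unserved in this interval with probability at most

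$$\exp\big(-c(R-1)/(2K)\big)\le e^{-n^2K}.$$

Finally, $e^{-n^2K}\le K^{-n^2}$. ∎

### B.2 Counting Distinct Profiles

Let the seed of each agent in round $t$ contain an *exploration coin* with success probability $\epsilon_t$, whether or not it is used. Set $Q=15n^2KR$.

**Lemma B.3.** *Fix a starting round. There is an event depending only on the seeds, of probability at least $1-K^{-n^2}$, on which the first two epochs contain at most $Q$ distinct profiles, for all passwords and admissible starting states.*

*Proof.* The two epochs lie in the longest initial interval with $\sum\epsilon_t^2\le2R+2$. This interval is deterministic and may be infinite. Let $Y$ count its rounds in which at least two exploration coins succeed. It is a sum of independent Bernoulli variables, with $\mathbb EY\le2n^2R$. Since $\mathbb E2^Y\le e^{\mathbb EY}$,

$$\mathbb P(Y>4n^2R)\le(e^2/16)^{n^2R}\le K^{-n^2}.$$

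Suppose $Y\le4n^2R$. The two epochs have at most $2R$ agitated rounds, and their other rounds form at most $2R+1$ intervals. Within each of these, benchmark utilities never decrease, and every change of a benchmark action raises one. Each interval therefore has at most $2n+1$ benchmark profiles.

A non-agitated round with at most one explorer plays one of at most $nK$ profiles determined by the benchmark profile. The number of distinct profiles is thus at most

$$2R+4n^2R+(2R+1)(2n+1)nK\le Q.\qquad∎$$

### B.3 Hitting Time

Restart the auxiliary run at round $s$ from an admissible state $z$. Let $E_{s,z}$ be the event that its first epoch ends with some agent $j\ge2$ unserved, or that all passwords are played in its first two epochs. Lemmas B.2, B.3 and 2.4 give

$$\mathbb P(E_{s,z})\le2nK^{-n^2}+Q^{n-1}K^{-n(n-1)/2}\le Q^nK^{-n(n-1)/2}.$$

First start from the state $x_0$ in which agent $1$ is discontent and all others are at rest. Cut the auxiliary run into epochs and suppose $H\le N$. No agent $j\ge2$ is at rest at the start of round $H$.

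If $H$ lies in the first epoch, all passwords were played in that epoch, so $E_{1,x_0}$ holds. Otherwise, let $s$ and $z$ be the starting round and state of the preceding epoch. Each agent served in that epoch has had its password played between rounds $s$ and $H$, so $E_{s,z}$ holds. A union bound over $s\le N$ and $z$ yields

$$\mathbb P(H\le N)\le N/B,\qquad B=K^{n(n-1)/2}(12KQ)^{-n}.$$

With probability at least $\prod_{j\ge1}(1-2^{-j})>\frac14$, no password is the zero word. Condition on this event and apply (1). We obtain nonzero passwords for which $\mathbb EH\ge B/8$ from $x_0$.

In this game, the all-discontent state moves to $x_0$ by playing $\mathbf 0$ with probability at least $(c/K)^n$. From that state, therefore, $\mathbb EH\ge(c/K)^nB/8$. Since $Q=O(n^4K^7/c^5)$, Theorem 4.1 follows. ∎

## C Proof of the ITEL Upper Bound

Fix an interdependent game. A state is *aligned* if all agents are content and $\bar u_i=U_i(\bar{\mathbf a})$ for all $i$. It is *optimal* if moreover all these utilities are $1$. Optimal states are absorbing.

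**Lemma C.1.** *The expected time to reach an optimal state or a state with a discontent agent is at most $4(nK^n+1)(K/\epsilon)^2(1-\epsilon)^{-4n}$.*

*Proof.* Say that *progress* occurs when such a state is reached or a benchmark utility increases. While nobody is discontent, there are at most $nK^n$ increases.

Two rounds without exploration give progress or a non-optimal aligned state. In the latter, choose $j$ with $\bar u_j<1$. By interdependence, some action of $j$ changes the utility of another agent. Let $j$ alone explore this action, and do so again if there is no progress yet. By Table 3, progress has then occurred.

So every four rounds bring progress with probability at least $(\epsilon/K)^2(1-\epsilon)^{4n}$. ∎

**Lemma C.2.** *Suppose exactly $j$ agents are discontent, with $1\le j<n$. If nobody explores and these agents are kept discontent, another agent becomes discontent within $2\nu$ rounds with probability at least $K^{-\nu j}/4$.*

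*Proof.* Until this happens, play is uniform on a face on which the utility of some non-discontent agent $i$ is not constant. Call a point *low* if it minimizes $U_i$ on the face, and *high* otherwise. The two probabilities have product at least $K^{-j}/2$.

After $\nu$ high points, $i$ has become discontent or has a benchmark above the minimum. In the second case, $\nu$ low points make it discontent. ∎

*Proof of Proposition 4.2.* Implement rejections so that a private coin with success probability $1-c_F$ forces one, whatever the utility. An attempt first waits as in Lemma C.1, then applies Lemma C.2 at most once for each $j$, stopping each application when a new agent becomes discontent. Unless the process has already converged, everyone becomes discontent within $4n$ further rounds with probability at least

$$4^{-n}K^{-\nu n(n-1)/2}\big((1-\epsilon)(1-c_F)\big)^{4n^2}.$$

The agents then play an optimal profile and all accept with probability at least $\epsilon(c_F/K)^n$, because $F(1)\le1/n$. Now apply (2).

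For settling, consider the solo game.

- A discontent agent comes to rest in one round with probability at least $\min\{\epsilon,c_F\}/K$.
- Any other agent with $\bar a=0$ is at rest after two rounds without exploration.
- If $\bar a\ne0$ and $\bar u>0$, the agent becomes discontent within two such rounds.
- If $\bar a\ne0$ and $\bar u=0$, it is content after at most one round, and then comes to rest with probability at least $\epsilon^2/K$.

Three rounds thus lead to rest with probability at least $\min\{\epsilon^2,c_F\}/(4K)$. ∎

## D Proof of PITEL Convergence

### D.1 Resistances and Potentials

Assume that there is no optimal profile. A transition has *resistance* $r$ if its probability is asymptotic to a positive multiple of $\epsilon^r$. In PITEL, a ring costs $\kappa$, an exploration costs $1$, and an acceptance by a pending or exploring agent costs a further $F(u)$ or $G(\bar u,u)$.

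Join the recurrence classes of the unperturbed process by edges, weighted by the least resistance of a path. Let $r^\star(y)$ be the least weight of an edge leaving the class $y$, and call such an edge *easy*. Let $\gamma(y)$ be the least weight of a spanning tree directed towards $y$. Young's theorem [13] states that, if the perturbed process is irreducible and aperiodic, its stochastically stable states are those of the classes minimizing $\gamma$.

We use the following facts about an aligned state $x$ from [1, Appendix A].

- $r^\star(x)=2$ if $\bar{\mathbf a}$ is a Nash equilibrium. Otherwise $r^\star(x)=1+\min G(\bar u_i,u_i)$, where the minimum is over profitable unilateral deviations.
- Every path from $x$ pays at least $r^\star(x)$ by the time a benchmark changes or an agent becomes discontent.
- Some path of resistance $r^\star(x)$ leads to a state with a discontent agent, or to an aligned state of larger welfare $\sum_i\bar u_i$.

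These facts concern only the moves made until the first discontent agent appears, so they hold for PITEL too. The stochastically stable states of ITEL are the aligned states minimizing $\sum_iF(\bar u_i)-r^\star(x)$ [1, Theorem 3.6 and Appendix A].

**Recurrence classes.** Without perturbation, the pending set is constant and the discontent set cannot shrink. If both are empty on a class, that class is an aligned state. Call the other classes *open*. By Lemma C.2, the only open class without pending agents is the all-discontent state $D$.

Leaving an open class requires a ring or an exploration, and one ring suffices to change the pending set. Hence $r^\star=\kappa$ on open classes. From an open class other than $D$, a ring followed by a rejection gives an easy edge to an open class with fewer pending agents. Together with the third fact above, this provides a spanning tree of easy edges directed towards $D$.

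In particular, every state leads to $D$. We restrict the process to the states reachable from $D$, on which it is irreducible and aperiodic.

**Potentials.** Let $\Sigma$ be the sum of $r^\star$ over all classes. The *excess* of an edge is its weight minus $r^\star$ of its source. Let $\rho(y)$ be the least total excess of a path from $D$ to $y$. Then

$$\gamma(y)=\Sigma-r^\star(y)+\rho(y).$$

Indeed, every tree directed towards $y$ contains such a path. Conversely, a minimizing simple path is completed into a tree by keeping the chosen easy edges at all other vertices.

We claim that $\rho(x)=\sum_iF(\bar u_i)$ for every aligned state $x$. From $D$, let the agents become pending with the actions $\bar a_i$ one at a time, and then accept one at a time. Every intermediate state is absorbing without perturbation. This path shows that $x$ is reachable, with total excess at most $\sum_iF(\bar u_i)$.

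Conversely, take any path from $D$ to $x$. The last acceptance of agent $i$ from the pending mood occurs at a utility at most $\bar u_i$, so it costs at least $F(\bar u_i)$. These costs are all part of the excess. An edge leaving an aligned state pays $r^\star$ before anybody is pending, and an edge leaving an open class pays $\kappa$ for the ring that precedes any such acceptance. This proves the claim.

For aligned $x$ and open $y$, Condition C1 now gives

$$\gamma(x)=\Sigma-r^\star(x)+\sum_iF(\bar u_i)\le\Sigma-G_0<\Sigma-\kappa\le\gamma(y).$$

The minimizers are therefore the same as for ITEL, which proves part 1.

### D.2 Convergence Time

Assume that $\mathbf a^\star$ is optimal, and let $\ell=\lceil1/\theta\rceil\ge16nK^{2n}$. For one agent over $\ell$ rounds, each of the following has probability at least $\frac18$: no ring, exactly one ring, and no successful exploration coin.

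Lemma C.1 applies while nobody is discontent or pending. Once somebody is, consider four phases of $\ell$ rounds without exploration.

1. The initially pending agents have one ring and reject, and all other bells stay silent. Now nobody is pending and somebody is discontent.
2. All bells stay silent. The phase contains $n$ blocks, each made of $4K^{2n}$ trials of four rounds. By Lemma C.2, each block enlarges the discontent set with probability at least $\frac12$, unless that set is already $I$. So $D$ is reached with conditional probability at least $2^{-n}$.
3. Each agent $i$ has one ring, in a round where it plays $a_i^\star$.
4. Each agent has one ring and accepts. The profile is $\mathbf a^\star$ throughout, so the final state is optimal.

All of this has probability at least $\epsilon\big(c_F(1-c_F)/(CK)\big)^n$. The four phases last $4\ell\le8/\epsilon$ rounds, and the preceding wait has mean at most $\epsilon^{-2}K^{Cn}$. Part 2 follows from (2). ∎
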